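# Trap Invariants for Parametric Systems with Fully Connected Architectures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study parametric systems whose processes sit on the nodes of a word or a ranked tree. In addition, the systems have *link* components, such as channels, for every pair of nodes, or even for every tuple of sets of nodes. Interactions are specified in WSκS. They may involve any number of processes, but the links of one tuple only. Such architectures can have unbounded clique-width, so the known automata-based constructions of trap invariants do not apply. We prove that the trap invariant, intersected with an error condition that is universal in the links and then projected on the processes, is still effectively WSκS-definable. It is therefore decidable whether traps prove deadlock freedom of all instances. Components may be pushdown systems or unbounded FIFO queues, whose states are then described up to a finite equivalence. Decidability persists when a rendez-vous of bounded size is joined by a quorum defined in Presburger arithmetic. It is lost if an interaction may use the links of two tuples, or if traps are replaced by 1-invariants.

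## 1 Introduction

A parametric system is an infinite family of concurrent systems built from a few component types. Verifying it means showing that no instance reaches an error, such as a deadlock. This is undecidable [1], so one looks for inductive invariants that exclude the errors and can be handled for all instances at once.

Traps provide such invariants. A trap is a set of local states that, once occupied, stays occupied. The *trap invariant* of an instance consists of the global states that occupy every initially occupied trap. The main theorem of Bozga, Iosif and Sifakis [3, Theorem 2] concerns finite-state components indexed by $0,\dots,n-1$, whose interactions are specified using order and successor. It constructs one WS1S formula that defines the trap invariants of all instances. This makes it possible to decide the *trap check*: is the trap invariant of every instance free of errors?

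The result has since been extended to trees and 1-invariants [2], to recursively defined architectures [4] and to parametric Petri nets [11]. In regular model checking, it has been generalized to invariants with a bounded number of clauses [12] and to regular abstraction frameworks [6]. All these results encode a global state as a word or tree over a finite alphabet, on which the transitions are definable in monadic second-order logic.

For component-based systems, this encoding allows boundedly many finite-state components per node, and architectures of bounded clique-width [5]. It leaves out the usual model of distributed computing, in which any two processes share a channel. The one extension of the trap method beyond this setting that we know of gives each process a pointer with which it scans the others. The corresponding check is undecidable [10].

**Our Contribution.** We extend the theorem of [3], and its tree version for traps in [2], in three ways that can be used together.

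1. *Architectures.* An instance may have link components at every *address*, meaning a $k$-tuple of sets of nodes. We require that the links used by one interaction share an address, and that errors are universal in the links (Definition 3). The projection on the processes of the erroneous part of the trap invariant is then effectively WSκS-definable, and the trap check is decidable (Theorem 1).
2. *Components.* State spaces may be infinite, provided that a certain finite quotient is computable. This holds for pushdown systems and FIFO queues.
3. *Interactions.* A rendez-vous of bounded size may be joined by a quorum, such as any majority. The projection need no longer be regular, but the check remains decidable (Theorem 2).

Section 5 shows that the check is undecidable with two addresses per interaction. It also shows that the stronger invariants of [2] and [12] give undecidable checks even with one address.

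The difficulty is that a global state assigns a value to each tuple of sets, so the trap check begins with a third-order quantifier. We remove it by an exchange argument (Lemma 4), which shows that the links that matter can be chosen so that a bounded amount of information per node describes them. Redirecting witnesses to a few elements is familiar from small-model proofs for two-variable logic [13]. Eiter, Gottlob and Gurevich [8] eliminate existential quantifiers over relations on words for certain first-order prefixes. Here the witnesses are tuples of sets and occur inside a least fixed point, so the redirection must also keep derivations well founded.

**Running Example.** Take $n$ clients, $n$ servers and a private line $(i,j)$ between each client $i$ and server $j$. The first state listed is initial.

- Client: $\mathit{idle}\xrightarrow{ask}\mathit{wait}\xrightarrow{get}\mathit{idle}$.
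- Server: $\mathit{free}\xrightarrow{take}\mathit{busy}\xrightarrow{give}\mathit{free}$.
- Line: $\mathit{empty}\xrightarrow{post}\mathit{req}\xrightarrow{open}\mathit{held}\xrightarrow{answer}\mathit{ans}\xrightarrow{clear}\mathit{empty}$.

The interactions are $\{ask(i),post(i,j)\}$, $\{take(j),open(i,j)\}$, $\{give(j),answer(i,j)\}$ and $\{get(i),clear(i,j)\}$. The architecture is $K_{n,n}$ with each edge subdivided. These graphs have unbounded tree-width and no 4-cycle, hence unbounded clique-width [14].

Consider a deadlock in the trap invariant. By the trap $\{\mathit{free}(j)\}\cup\{\mathit{held}(i,j)\mid i<n\}$, a busy server could answer. So all servers are free, and no line is in $\mathit{req}$. By the trap $\{\mathit{wait}(i)\}\cup\{\mathit{empty}(i,j)\mid j<n\}$, an idle client could ask. So all clients wait, and no line is in $\mathit{ans}$. But the states $\mathit{idle},\mathit{req},\mathit{busy},\mathit{ans}$ of all components together form an initially occupied trap, a contradiction. Theorem 1 decides whether an argument of this kind exists for every $n$.

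## 2 Parametric Component-based Systems with Links

Write $[n]=\{0,\dots,n-1\}$. Fix $\kappa\ge1$ and a finite alphabet. A *backbone* is a finite, nonempty, prefix-closed set $U\subseteq[\kappa]^*$ whose elements, the *nodes*, are labelled by letters. With $\kappa=1$ and one letter, the backbones are the linear orders $[n]$. WSκS is monadic second-order logic over backbones. For finite $F$, we treat subsets of $F\times U$ and maps $U\to F$ as tuples of set variables.

We use the theorem of Thatcher and Wright [18]. For each formula, one can build a complete deterministic bottom-up tree automaton that accepts a backbone, decorated with values of the free variables, exactly when the formula holds. In particular, satisfiability is decidable.

A *component type* has a finite set of ports, a possibly infinite set of states, an initial state $s_0$, and transitions $s\xrightarrow{p}s'$ labelled by ports. Different types have disjoint ports and disjoint states.

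**Definition 1.** A *system* consists of:

- finitely many *process types*, whose ports form a set $P$;
- finitely many *link types*, whose ports form a set $Q$;
- an integer $k\geq1$;
- for each $B\subseteq Q$, a WSκS formula $\Gamma_B(\ell,Z)$, where $\ell\subseteq[k]\times U$ and $Z\subseteq P\times U$.

A set $\ell\subseteq[k]\times U$ is an *address*. The instance on $U$ has one component of each process type at each node, and one component of each link type at each address. An *action* is an element of $P\times U$, or a pair $(p,\ell)$ with $p\in Q$. The *interactions* are the sets
$$Z\cup(B\times\{\ell\})\qquad\text{such that }\Gamma_B(\ell,Z)\text{ holds.}$$
We require that no interaction contains two actions of the same component.

For $k=2$, we write $(i,j)$ for the address $\{(0,i),(1,j)\}$. A system such as the running example simply never uses the other addresses. For a set $E$ of actions and a node or address $x$, let $E(x)=\{p\mid(p,x)\in E\}$.

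*Remark.* The systems of [3] have $\kappa=1$, finite process types and no link types. Their interaction logic is translated into WS1S in [3], and $\Gamma_\emptyset(\ell,Z)$ can say that $Z$ is a minimal model of the translated formula. Rings and broadcasts among processes are thus included. ■

### 2.1 Execution Semantics

Each instance defines a possibly infinite Petri net. It has a place $(s,x)$ for each state $s$ of each component located at $x$. It has a transition for each interaction $t$ and each choice of a local transition $s\xrightarrow{p}s'$ for every $(p,x)\in t$. The preset of this transition consists of the chosen sources $(s,x)$, and its postset of the chosen targets $(s',x)$.

A *global state* is a set containing exactly one place of each component. The initial states form the global state $m_0$. A transition is enabled in $m$ if $m$ includes its preset, and firing it replaces the preset by the postset.

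A set $W$ of places is a *trap* if every transition whose preset meets $W$ has a postset that meets $W$. The *trap invariant* $\mathit{TrapInv}(U)$ is the set of global states that meet every trap meeting $m_0$. It contains $m_0$ and is closed under firing.

### 2.2 Profiles and Error Conditions

Let $A$ be a set of ports. Write $s\Rightarrow_A s'$ if $s'$ is reachable from $s$ by zero or more local transitions with ports in $A$. We say that

- $s$ *can undo* $p$ *under* $A$ if $s'\Rightarrow_A s$ for the target $s'$ of some $p$-transition;
- $s$ is *rooted under* $A$ if $s_0\Rightarrow_A s$.

Both properties are monotone in $A$ and depend only on the ports of $A$ that belong to the type of $s$.

Each type also comes with finitely many *observations*, which are the sets of states that error conditions may mention. They include, for each port $p$, the set of states that enable $p$. For a finite type we include all singletons.

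**Definition 2.** The *profile* of a state records which ports it can undo under which sets, under which sets it is rooted, and which observations contain it. A type is *effective* if the finite set of profiles of its states can be computed.

Finite types are effective, and their profiles determine their states. Pushdown systems and FIFO queues with regular observations are effective too. In both cases, the sources and the targets of a port form regular sets, and the states reachable under $A$ from a regular set $L$ form a computable regular set. For pushdown systems this is shown in [9]. For a queue, the reachable set is the left quotient $(M_?^*)^{-1}(L\,M_!^*)$, where $M_!$ and $M_?$ are the messages that $A$ allows to be sent and received. So the states with a given profile form a computable regular set, which can be tested for emptiness.

For a global state $m$, let $\pi_m(u)$ be the tuple of profiles of the processes at node $u$. Let $\lambda_m(\ell)$ be the tuple of profiles of the links at address $\ell$. These tuples range over finite nonempty sets $\Pi$ and $\Lambda$, and every pair of maps $(\pi,\lambda)$ into these sets arises from some global state. A tuple can undo $p$ if its entry for the type of $p$ can. It is rooted if all its entries are.

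**Definition 3.** An *error condition* is a family of WSκS formulae $\gamma_a(\ell,\pi,\bar X)$, one for each $a\in\Lambda$. A global state $m$ satisfies it if there are sets of nodes $\bar X$ such that $\gamma_{\lambda_m(\ell)}(\ell,\pi_m,\bar X)$ holds for every address $\ell$.

Every WSκS property of the backbone and the process profiles is an error condition. So is deadlock: let $\gamma_a$ say that no $B,Z$ with $\Gamma_B(\ell,Z)$ have all their ports enabled according to $a$ and $\pi$. Error conditions are closed under conjunction and disjunction. They can also assert that a fixed number of links in given states exist, since $\bar X$ can name their addresses.

## 3 Computing Trap Invariants

The largest trap avoiding a marking can be found by a classical fixed-point computation [7], and its existence is also exploited in [12]. We phrase the computation in terms of ports, so that it applies to infinite state spaces.

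Fix a global state $m$ and a set $E$ of actions. An interaction $t$ is *undoable under* $E$ if, for each $(p,x)\in t$, the state in $m$ of the component concerned can undo $p$ under $E(x)$. Call $E$ *closed* if it includes every interaction undoable under $E$. By monotonicity there is a least closed set $\mathit{Cl}(m)$. It is obtained from $\emptyset$ by adding undoable interactions one at a time.

**Lemma 1.** *We have $m\in\mathit{TrapInv}(U)$ if and only if $s$ is rooted under $\mathit{Cl}(m)(x)$ for every $(s,x)\in m$. This holds for any set of interactions, even if they use several addresses.*

*Proof.* Let $\mathit{Back}(E)$ be the set of places $(s,x)$ such that $s\Rightarrow_{E(x)}s'$ for some $(s',x)\in m$. Let $W^*$ be the complement of $\mathit{Back}(\mathit{Cl}(m))$. It is disjoint from $m$.

If a net transition has its postset in $\mathit{Back}(\mathit{Cl}(m))$, then its interaction is undoable under $\mathit{Cl}(m)$, hence included in $\mathit{Cl}(m)$. Its preset therefore lies in $\mathit{Back}(\mathit{Cl}(m))$ too. So $W^*$ is a trap.

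Let $W$ be any trap disjoint from $m$. Let $E$ be the union of the interactions that have a net transition whose postset avoids $W$. Suppose that $(p,x)\in E$, $s\xrightarrow{p}s'$ and $(s',x)\notin W$. Take a net transition witnessing $(p,x)\in E$, and change its local choice for $(p,x)$ to $s\xrightarrow{p}s'$. The postset still avoids $W$, so $(s,x)\notin W$. By induction on the length of local paths, $\mathit{Back}(E)$ avoids $W$.

An interaction undoable under $E$ has a net transition with postset in $\mathit{Back}(E)$, so it is included in $E$. Thus $E$ is closed. Hence $\mathit{Cl}(m)\subseteq E$ and $W\subseteq W^*$.

So $W^*$ is the largest trap disjoint from $m$. It follows that $m\in\mathit{TrapInv}(U)$ exactly when $m_0\subseteq\mathit{Back}(\mathit{Cl}(m))$, which is the stated condition. □

### 3.1 From Link Actions to WSκS

We first remove the link actions from the fixed point. Fix $\pi:U\to\Pi$, an address $\ell$, a tuple $a\in\Lambda$ and a set $Y\subseteq P\times U$. Call $(B,Z)$ *ready* if $\Gamma_B(\ell,Z)$ holds and $\pi(u)$ can undo $p$ under $Y(u)$ for all $(p,u)\in Z$. Define two sets.

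- $L(\ell,a,Y)$ is the least $A\subseteq Q$ such that $B\subseteq A$ whenever some $(B,Z)$ is ready and $a$ can undo all ports of $B$ under $A$.
- $N(\ell,a,Y)$ is the union of the sets $Z$ for which some $(B,Z)$ is ready and $a$ can undo all ports of $B$ under $L(\ell,a,Y)$.

Both are monotone in $Y$. For each $a$, both are WSκS-definable from $\ell,Y,\pi$, because $A$ and $B$ range over a fixed finite set.

A *labelling* is a partial map $\mu$ from addresses to $\Lambda$. We write $\mu(\ell)=\bot$ where it is undefined. Let $D(\mu)$ be the least $Y\subseteq P\times U$ such that $N(\ell,\mu(\ell),Y)\subseteq Y$ for all $\ell\in\operatorname{dom}\mu$. Extending $\mu$ can only enlarge $D(\mu)$.

**Lemma 2.** *Let $\pi=\pi_m$, $\lambda=\lambda_m$ and $Y=D(\lambda)$. Then $m\in\mathit{TrapInv}(U)$ if and only if every $\pi(u)$ is rooted under $Y(u)$ and every $\lambda(\ell)$ is rooted under $L(\ell,\lambda(\ell),Y)$.*

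*Proof.* By Lemma 1, it suffices to show that $\mathit{Cl}(m)$ equals
$$E^*=Y\cup\bigcup_\ell\big(L(\ell,\lambda(\ell),Y)\times\{\ell\}\big).$$
Suppose that $\Gamma_B(\ell,Z)$ holds and $Z\cup(B\times\{\ell\})$ is undoable under $E^*$. Then $B\subseteq L(\ell,\lambda(\ell),Y)$ and $Z\subseteq N(\ell,\lambda(\ell),Y)\subseteq Y$. So $E^*$ is closed.

Let $E$ be any closed set, and put $Y'=E\cap(P\times U)$. For each $\ell$, the set $E(\ell)$ satisfies the condition defining $L(\ell,\lambda(\ell),Y')$, so it includes that set. Since $E$ is closed, this gives $N(\ell,\lambda(\ell),Y')\subseteq Y'$. Hence $Y\subseteq Y'$, and $E^*\subseteq E$ by monotonicity. □

### 3.2 Link States as Automata

It remains to quantify over $\lambda$. Its values cannot be chosen separately for each process action, because two actions may need the same link in different states. We show that labellings of a simple kind suffice.

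A node $v$ cuts the backbone into two sides: the subtree of $v$ and the rest. It thereby splits each address into an *inner half* and an *outer half*. Given a labelling $\mu$, the *row* of an inner half $\alpha$ is the function $\beta\mapsto\mu(\alpha\cup\beta)$ on outer halves. The labelling has *width at most* $w$ if there are at most $w$ distinct rows at each node.

The next lemma is the usual Myhill–Nerode construction.

**Lemma 3.** *For every $w$, there is a finite alphabet $F$ such that each map $c:U\to F$ determines a labelling $\mu_c$, with the following properties. The relation $\mu_c(\ell)=a$ is effectively WSκS-definable from $c$ and $\ell$. Every labelling of width at most $w$ equals some $\mu_c$.*

*Proof.* A letter of $F$ consists of a table $2^{[k]}\times[w]^\kappa\to[w]$ and an output map $[w]\to\Lambda\cup\{\bot\}$. We evaluate an address $\ell$ bottom-up. The value at $v$ is the table of $c(v)$ applied to $\{i\mid(i,v)\in\ell\}$ and to the values of the children, with $0$ for a missing child. Then $\mu_c(\ell)$ is the output map of the root applied to the value of the root. A formula can guess the values and check them locally.

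Given $\mu$ of width at most $w$, number its rows at each node. Replacing the part of an inner half that lies in the subtree of one child by a part with the same row does not change the row at the parent. Doing this for one child at a time shows that the row at $v$ depends only on the elements of the address at $v$ and on the rows at the children. This defines the tables. At the root, the only outer half is empty, so the row of $\ell$ determines $\mu(\ell)$. □

Now let $R_a(f,\ell,Y)$, for $a\in\Lambda$, be WSκS formulae, possibly with further set parameters. Here $f\in P\times U$, $\ell$ is an address and $Y\subseteq P\times U$. Let $f_1,\dots,f_g$ be distinct process actions. A *justification* of this sequence is a list $(a_i,\ell_i,Y_i)_{1\le i\le g}$ such that, for all $i,j$,
$$R_{a_i}(f_i,\ell_i,Y_i),\qquad Y_i\subseteq\{f_1,\dots,f_{i-1}\},\qquad \ell_i=\ell_j\ \text{ implies }\ a_i=a_j .$$
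Its labelling maps each $\ell_i$ to $a_i$ and is undefined elsewhere.

**Lemma 4.** *From the formulae $R_a$ one can compute a number $w$ with the following property. On any backbone and for any values of the parameters, a sequence that has a justification has one whose labelling has width at most $w$.*

*Proof.* Represent a triple $(f,\ell,Y)$ as a set of *marks* on nodes: a head mark for $f$, an address mark for each element of $\ell$, and a premise mark for each element of $Y$. For each $a$, take a complete deterministic bottom-up automaton that reads the backbone, the parameters and a set of marks. It accepts if there is exactly one head mark and the triple satisfies $R_a$. Let $q$ bound the number of states of these automata, and put $\rho=q|\Lambda|$.

*Costs.* List all possible marks. Start with the head and address marks, continue with the premise marks of $f_1,\dots,f_g$ in this order, and end with the remaining premise marks. Give the $j$-th mark cost $2^j$, and give a set of marks the sum of their costs. Distinct sets then have distinct costs. Moreover, a set has all its premises among $f_1,\dots,f_{i-1}$ exactly when it costs less than the premise mark of $f_i$.

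Choose a justification of least total cost. Let $r_i$ be the set of marks of $(f_i,\ell_i,Y_i)$, and let $\mu$ be the labelling. We fix a node $v$ and bound the number of rows at $v$.

*Exchanges.* The *near part* of $r_i$ consists of its marks on the same side of the cut as its head. The other marks form its *far part*. The near and far halves of $\ell_i$ are defined accordingly. The *role* of $i$ consists of the side of its head, the label $a_i$, and the state at $v$ of the automaton for $a_i$ on $r_i$. There are at most $\rho$ roles for each side.

Let $i$ and $j$ have the same role. Let $r_{ij}$ be the union of the near part of $r_i$ and the far part of $r_j$, and let $\ell_{ij}$ be its address. The head of $r_{ij}$ is $f_i$. The automaton for $a_i$ accepts $r_{ij}$, because its runs on $r_i$ and $r_j$ agree at $v$. We claim:

> (∗) If the far part of $r_j$ is cheaper than that of $r_i$, then $\mu(\ell_{ij})$ is defined and differs from $a_i$.

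Suppose not, and replace $r_i$ by $r_{ij}$. The new set is cheaper, so its premises still precede $f_i$. Its address is unused or already labelled $a_i$. We obtain a cheaper justification, a contradiction.

*The used addresses form a sparse graph.* Let $G$ be the bipartite graph with the inner halves on one side, the outer halves on the other, and an edge for each address in $\operatorname{dom}\mu$. For each edge, choose one index $i$ such that $\ell_i$ is this edge. Give the edge the role of $i$, and charge it to the near half of $\ell_i$.

Suppose that two different edges $\ell_i,\ell_j$ with the same role are charged to the same vertex. Their far halves differ, so we may assume that the far part of $r_j$ is cheaper. Then $\ell_{ij}=\ell_j$ has label $a_j=a_i$, contradicting (∗). Each vertex is therefore charged at most $\rho$ edges. Consequently, any $z$ vertices of $G$ span at most $\rho z$ edges.

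*The graph has no large matching.* Consider a matching of $M\ge1$ edges that all have the same role. Their near halves are distinct, and so are their far halves. For any two of them, (∗) gives an edge between the cheaper far part's half and the near half of the other. The $2M$ endpoints thus span at least $M+\binom M2$ edges. Hence $M(M+1)/2\le2\rho M$, so $M<4\rho$. As there are at most $2\rho$ roles, every matching of $G$ has fewer than $b=8\rho^2$ edges.

*Counting rows.* Take a maximal matching. At most $b$ inner halves and $b$ outer halves are matched. The row of an unmatched inner half is $\bot$ on every unmatched outer half, by maximality. So there are at most
$$w=b+(|\Lambda|+1)^b$$
rows at $v$. The justification was chosen independently of $v$, so this bound holds at every node. □

We can now prove the main result.

**Theorem 1.** *Given a system as in Definition 1 with effective component types, and an error condition as in Definition 3, one can compute a WSκS formula $\Theta(\pi)$ such that, for every backbone $U$ and every $\pi:U\to\Pi$,*
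$$U\models\Theta(\pi)\iff\text{some }m\in\mathit{TrapInv}(U)\text{ with }\pi_m=\pi\text{ satisfies the error condition.}$$
*In particular, the trap check is decidable.*

*Proof.* Given $\pi$, $\bar X$ and $Y\subseteq P\times U$, call $a\in\Lambda$ *admissible at* $\ell$ if $\gamma_a(\ell,\pi,\bar X)$ holds and $a$ is rooted under $L(\ell,a,Y)$. Let $R_a(f,\ell,Y')$ say that $a$ is admissible at $\ell$ and $f\in N(\ell,a,Y')$. Its parameters are $\pi,\bar X,Y$. Let $w$ be the number given by Lemma 4 for these formulae.

The formula $\Theta(\pi)$ says that there are $\bar X$, $Y$ and a map $c$, as in Lemma 3 for this $w$, such that:

1. every $\pi(u)$ is rooted under $Y(u)$;
2. at every address, some $a\in\Lambda$ is admissible;
3. $\mu_c(\ell)$ is admissible at $\ell$ whenever it is defined;
4. $Y\subseteq D(\mu_c)$.

All four conditions are expressible in WSκS. The last one says that $Y$ is included in every $Y'$ satisfying
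$$\forall\ell\ \bigwedge_{a\in\Lambda}\big(\mu_c(\ell)=a\rightarrow N(\ell,a,Y')\subseteq Y'\big).$$

Suppose that $\Theta(\pi)$ holds. By conditions 2 and 3, $\mu_c$ extends to a total labelling $\lambda$ that is admissible everywhere. Choose $m$ with $\pi_m=\pi$ and $\lambda_m=\lambda$. It satisfies the error condition, with witness $\bar X$. We have $Y\subseteq D(\mu_c)\subseteq D(\lambda)$. By monotonicity, condition 1 and admissibility imply the two requirements of Lemma 2. So $m\in\mathit{TrapInv}(U)$.

Conversely, let $m\in\mathit{TrapInv}(U)$ satisfy the error condition with witness $\bar X$. Put $\pi=\pi_m$ and $Y=D(\lambda_m)$. By Lemma 2, condition 1 holds and $\lambda_m$ is admissible everywhere, which gives condition 2.

Build the fixed point $Y$ one action at a time. This enumerates it as $f_1,\dots,f_g$, with addresses $\ell_i$ such that
$$f_i\in N\big(\ell_i,\lambda_m(\ell_i),\{f_1,\dots,f_{i-1}\}\big).$$
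This is a justification. By Lemmas 4 and 3, the same sequence has a justification whose labelling is some $\mu_c$. Condition 3 holds by the definition of $R_a$. By induction on $i$ and monotonicity of $N$, each $f_i$ belongs to $D(\mu_c)$, which is condition 4.

Finally, the trap check succeeds exactly when $\Theta$ is unsatisfiable. □

*Remark.* Take finite process types, no links and the error condition *true*. Then $\pi_m$ determines $m$, and $\Theta$ defines the trap invariant itself, as in [3] and [2]. The formula of [3] also covers markings with several tokens or none in a component. To include these, give each component a set of states, which can undo a port or is rooted when one of its members is. The proofs are unchanged. The regular invariants of [2, 6, 12], where they apply, can be conjoined with the error condition, so no precision is lost on the systems treated there. ■

## 4 Quorum Interactions

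WSκS cannot say that a majority of the processes takes part in an interaction. We now add interactions of this kind. In this section, we also write a process action as $(p,d)$, where $d$ is its component.

**Definition 4.** Fix an integer $h$. A *quorum clause* $e$ consists of formulae $\Gamma^e_B(\ell,Z)$ as in Definition 1 that imply $|Z|\le h$, and a Presburger formula $\varphi_e$.

- The sets $Z\cup(B\times\{\ell\})$ defined by the $\Gamma_B^e$ are the *cores* of $e$.
- A *crowd* of $e$ is a set $Z'\subseteq P\times U$, with at most one action per component, such that $\varphi_e$ holds of $|U|$ and the numbers of occurrences of the ports in $Z'$.

The clause contributes as interactions all unions of a core and a crowd that have no component in common.

**Example 1.** Each node hosts a voter and a learner. A voter moves once, on its own, to state $v_0$ or $v_1$, and state $v_b$ has a self-loop $read_b$. A learner decides once. It decides $b$ together with more than $n/2$ voters performing $read_b$.

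Only a voter in $v_b$ can undo $read_b$. By Lemma 1, the trap invariant therefore requires a majority in $v_b$ whenever a learner has decided $b$. All global states with this property are reachable. So the trap invariant proves agreement. It is not regular: when all learners have decided $0$, it admits the voter states $v_0^iv_1^j$ exactly for $i>j$. ■

A *counting error condition* is an error condition whose witness $\bar X$ must also satisfy a Presburger constraint on its cardinalities.

Deadlock in the presence of quorum clauses is such a condition. Whether a core of $e$ can be completed by an enabled crowd depends only on the numbers of processes of each type and profile, and on the multiset of types and profiles of the processes in the core. For each of the finitely many multisets, this is a Presburger property of those numbers. The sets $\bar X$ can hold the profile classes and, as emptiness flags, the truth values of these properties.

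**Theorem 2.** *Consider a system as in Definition 1 with effective types, extended by finitely many quorum clauses, and a counting error condition. The maps $\pi_m$, for $m\in\mathit{TrapInv}(U)$ satisfying the condition, are defined on all backbones by a computable formula*
$$\exists\bar V\,\big(\theta(\pi,\bar V)\wedge\varphi(|\bar V|)\big),$$
*where $\theta$ is in WSκS and $\varphi$ is a Presburger formula. The trap check is decidable.*

*Proof.* We show that boundedly many crowds, with small modifications, can stand in for all the others.

A *pattern* consists of a clause $e$, a number $r_0\le h$, and a list of $r\in\{r_0,r_0+1\}$ pairs $(p_j,O_j)$ with $p_j\in P$ and $O_j\subseteq P$. There are finitely many patterns. A *sample* assigns to some of them a crowd of their clause.

Given a sample, the *sampled system* keeps all ordinary interactions. It keeps the union of a core and a crowd $Z'$ of $e$, with no component in common, if some sample crowd of $e$ has the same port counts as $Z'$ and differs from it on at most $2(h+1)$ components. Since the difference is bounded, these interactions are WSκS-definable from the sample. The sampled system has fewer interactions, hence more traps. So its trap invariant is included in $\mathit{TrapInv}(U)$.

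We claim that, for every $m$, there is a sample for which the sampled system has the same set $\mathit{Cl}(m)$. By Lemma 1, $\mathit{TrapInv}(U)$ is then the union of the trap invariants of the sampled systems.

Write $\mathit{Cl}(m)=t_1\cup\dots\cup t_g$, where each interaction $t_i$ is undoable under $E_i=t_1\cup\dots\cup t_{i-1}$. Fix a clause, a core and a crowd for each quorum interaction in this sequence. Let $O_i(d)$ be the set of ports that the process component $d$ can undo under $E_i$. It grows with $i$.

An *occurrence* is the index $i$ of a quorum interaction, together with a list $(p_1,d_1),\dots,(p_r,d_r)$. The list consists of the $r_0$ process actions of the core, optionally followed by one action of the crowd. The pattern of the occurrence consists of the clause, $r_0$ and the pairs $(p_j,O_i(d_j))$. For each pattern that occurs, put in the sample the crowd of an occurrence with least index.

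Consider any occurrence, with index $i'$, core $K'$ and list $(p_j,d'_j)_j$. Let the sampled occurrence of its pattern have index $i\le i'$, crowd $Z$ and list $(p_j,d_j)_j$. The partial map $d_j\mapsto d'_j$ is injective and preserves types, so its graph consists of disjoint cycles and paths. Extend it to a permutation $\sigma$ by sending the last element of each path to the first, and fixing all other components. We have
$$O_i(d'_j)\subseteq O_{i'}(d'_j)=O_i(d_j),$$
so $O_i$ decreases along each path. It follows that $O_i(d)\subseteq O_{i'}(\sigma d)$ for every $d$. For $d=d_j$ this is the displayed equality. For the end of a path, and for a fixed component, we have $O_i(d)\subseteq O_i(\sigma d)\subseteq O_{i'}(\sigma d)$.

Let $\sigma Z=\{(p,\sigma d)\mid(p,d)\in Z\}$. This set has the same port counts as $Z$, and differs from it on at most $2(h+1)$ components. It shares no component with $K'$, because $Z$ avoids $d_1,\dots,d_{r_0}$. It contains $(p_r,d'_r)$ if $r>r_0$. All its actions can be undone under $E_{i'}$.

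Thus $K'\cup\sigma Z$ is an interaction of the sampled system that is undoable under $E_{i'}$. Varying the occurrence, every action of $t_{i'}$ lies in such an interaction. By induction on $i'$, the closure in the sampled system includes each $t_{i'}$. The reverse inclusion is clear, which proves the claim.

Now treat the sample and $\bar X$ as additional labels of the backbone, with a flag set for each pattern telling whether it is assigned a crowd. Apply Theorem 1 to the sampled system. Conjoin the requirements that the sample consists of crowds and that $\bar X$ satisfies its cardinality constraint, using one more set equal to $U$. Quantifying these sets existentially gives the required formula.

For decidability, read the tree automaton of $\theta$ as a context-free grammar that emits one letter per node. By Parikh's theorem [17], the letter counts of a context-free language form an effectively Presburger-definable set. So the possible vectors $|\bar V|$ can be tested against $\varphi$, as in [15]. □

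## 5 Limits of the Method

The first result shows that the restriction to one address per interaction cannot be dropped. As in [10], the reduction is from a tiling problem.

**Proposition 1.** *If an interaction may contain links at two addresses, the trap check is undecidable, already for $\kappa=1$, finite types and addresses $(i,j)$.*

*Proof.* Consider a finite set $T$ of tiles, horizontal and vertical compatibility relations $H,V\subseteq T^2$, and a set of permitted tiles for each of the four sides. By the standard encoding of halting computations [19], it is undecidable whether some square can be tiled.

Use one link type, with transitions
$$s_0\xrightarrow{h_\tau}\tau'\xrightarrow{v_\tau}\tau\xrightarrow{r_\tau}\tau\qquad(\tau\in T).$$
The interactions are:

- $\{h_\tau(0,j)\}$, and $\{h_\tau(i,j),r_\sigma(i-1,j)\}$ for $i>0$ and $(\sigma,\tau)\in H$;
- $\{v_\tau(i,0)\}$, and $\{v_\tau(i,j),r_\sigma(i,j-1)\}$ for $j>0$ and $(\sigma,\tau)\in V$.

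The error condition says that each link $(i,j)$ is in a state of $T$, and that the sides carry permitted tiles. A correct tiling is reachable by filling the square in lexicographic order, so it lies in the trap invariant.

Conversely, let $m$ be an error in the trap invariant, and let the link $(i,j)$, with $i>0$, be in state $\tau$. By Lemma 1, $h_\tau(i,j)\in\mathit{Cl}(m)$. So the link $(i-1,j)$ can undo some $r_\sigma$ with $(\sigma,\tau)\in H$, which forces it to be in state $\sigma$. The same argument applies to $V$. Hence $m$ is a correct tiling. □

The second result shows that Theorem 1 does not carry over to the usual refinements of trap invariants. A *1-invariant* [2] is a set of places that meets every reachable global state in exactly one place. A *clause* [12] is a disjunction of places.

**Proposition 2.** *There is a fixed system as in Definition 1, with $\kappa=1$ and finite types, for which the following problem is undecidable. Given an error condition, does some global state of some instance satisfy both the condition and all 1-invariants? The same holds with the inductive invariants that are conjunctions of at most three clauses in place of the 1-invariants.*

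*Proof.* For $c\in\{1,2\}$, take process types $I_c,D_c$ and a link type $E_c$. Each has a single transition, from its initial state *off* to *on*. For $i<j$, one interaction switches on $I_c(i)$, $D_c(j)$ and $E_c(i,j)$.

A global state is reachable exactly when, for each $c$, the links $E_c$ that are on have addresses $(i,j)$ with $i<j$, and match the $I_c$ that are on bijectively with the $D_c$ that are on. This is implied by the following 1-invariants:

- the *off* place of $I_c(i)$, together with the *on* places of all $E_c(i,j)$ with $j>i$;
- the symmetric sets for $D_c(j)$;
- the *off* place of each unused link.

It is also implied by inductive invariants with at most three clauses. These are the clause "$I_c(i)$ is off or some $E_c(i,j)$ is on", the clauses $C_j=$ "$E_c(i,j)$ is off or $I_c(i)$ is on", and, for $j\ne j'$, the conjunction of $C_j$, $C_{j'}$ and "$E_c(i,j)$ or $E_c(i,j')$ is off". We add their counterparts for $D_c$, and the clauses saying that unused links are off. So both families of invariants define exactly the reachable states.

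It is undecidable whether a two-counter machine has a run from its initial to its final control state that starts and ends with zero counters [16]. Given a machine, let the error condition say the following.

- The sets $\bar X$ label the nodes by a path of instructions from the initial to the final control state.
- $I_c(i)$ is on exactly when instruction $i$ increments counter $c$, and $D_c(i)$ is on exactly when it decrements it.
- $E_c(i,j)$ is off whenever a zero test of $c$ lies between $i$ and $j$.

For a given path, a reachable error exists exactly when the increments of each counter can be matched bijectively with later decrements, with no pair enclosing a zero test of that counter. This holds exactly when the path is a run that starts and ends with zero counters. □

## 6 Conclusions and Future Work

The trap check stays decidable with fully connected architectures, effective infinite-state components and Presburger quorums, as long as each interaction uses the links of one address and errors are universal in the links. The reason is that membership in a trap invariant has a derivation, and the links used by a cheapest derivation can be described within WSκS. As in [3], the check is sound but incomplete for safety.

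We have not implemented the construction or determined its complexity, and the bound on the width in Lemma 4 is probably far from optimal. We also leave open whether decidability survives when an interaction may read a bounded number of links at different addresses without changing any link.

## References

1. K. Apt, D. Kozen. Limits for automatic verification of finite-state concurrent systems. *Inf. Process. Lett.* 22(6), 1986.
2. M. Bozga, J. Esparza, R. Iosif, J. Sifakis, C. Welzel. Structural invariants for the verification of systems with parameterized architectures. TACAS 2020. arXiv:2002.07672.
3. M. Bozga, R. Iosif, J. Sifakis. Structural invariants for parametric verification of systems with almost linear architectures. arXiv:1902.02696, 2019.
4. M. Bozga, R. Iosif, J. Sifakis. Verification of component-based systems with recursive architectures. *Theor. Comput. Sci.*, 2023. arXiv:2112.08292.
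5. B. Courcelle, J. Engelfriet. *Graph Structure and Monadic Second-Order Logic*. Cambridge University Press, 2012.
6. P. Czerner, J. Esparza, V. Krasotin, C. Welzel-Mohr. Computing inductive invariants of regular abstraction frameworks. CONCUR 2024. arXiv:2404.10752.
7. J. Desel, J. Esparza. *Free Choice Petri Nets*. Cambridge University Press, 1995.
8. T. Eiter, G. Gottlob, Y. Gurevich. Existential second-order logic over strings. *J. ACM* 47(1), 2000.
9. J. Esparza, D. Hansel, P. Rossmanith, S. Schwoon. Efficient algorithms for model checking pushdown systems. CAV 2000.
10. J. Esparza, M. Raskin, C. Welzel. Abduction of trap invariants in parameterized systems. GandALF 2021. arXiv:2108.09101.
11. J. Esparza, M. Raskin, C. Welzel. Computing parameterized invariants of parameterized Petri nets. *Fundam. Inform.* 187(2–4), 2022.
12. J. Esparza, M. Raskin, C. Welzel. Regular model checking upside-down: an invariant-based approach. CONCUR 2022. arXiv:2205.03060.
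13. E. Grädel, P. Kolaitis, M. Vardi. On the decision problem for two-variable first-order logic. *Bull. Symb. Log.* 3(1), 1997.
14. F. Gurski, E. Wanke. The tree-width of clique-width bounded graphs without $K_{n,n}$. WG 2000.
15. F. Klaedtke, H. Rueß. Monadic second-order logics with cardinalities. ICALP 2003.
16. M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
17. R. Parikh. On context-free languages. *J. ACM* 13(4), 1966.
18. J. Thatcher, J. Wright. Generalized finite automata theory with an application to a decision problem of second-order logic. *Math. Syst. Theory* 2(1), 1968.
19. P. van Emde Boas. The convenience of tilings. In *Complexity, Logic, and Recursion Theory*. Marcel Dekker, 1997.
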